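# Consistent Risk Correction Can Square the Sample Complexity of Linear Classification from Two Unlabeled Datasets

Claude

*Autonomous unpublished manuscript*

## Abstract

Consistent risk correction passes the two partial risks of unlabeled-unlabeled (UU) classification through non-negative functions. Its known guarantees have the same rate as those of the unbiased method. We show that the actual rates can differ.

Consider the logistic loss and linear classifiers in fixed dimension, with a weight bound much larger than $n^{1/4}$. Let the classes be separated by a hyperplane that cuts through a Lipschitz, compactly supported density. Every unbiased minimizer then has classification error $O_p(n^{-1/2})$. For *every* choice of correction functions, with probability bounded away from zero, *every* global minimizer of the corrected risk has error of order $n^{-1/4}$, and this order is tight. Correcting the sum of the partial risks and taking a minimizer of least norm restores the faster rate.

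With infinite data and a large weight bound, an error $\eta$ in the class priors can likewise cost $\sqrt\eta$ instead of $\eta$. For symmetric UU problems with Cauchy features on the line and a diverging weight bound, the unbiased method remains root-$n$ consistent, while every correction is inconsistent.

## 1 Introduction

A binary classifier can be trained from two unlabeled datasets if their class priors are known and different. Lu et al. (2019) did this by minimizing an unbiased estimator of the risk. Positive-unlabeled (PU) learning (du Plessis et al., 2015) is the special case in which one dataset is purely positive.

The unbiased estimator is a sum of two partial risks, and either can be negative. Lu et al. (2020) linked this to overfitting. Extending Kiryo et al. (2017), they applied a *consistent correction function* to each partial risk. The device works well for deep networks and is widely used in weakly supervised learning (Ishida et al., 2019; Hammoudeh and Lowd, 2020; Kumagai et al., 2026).

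Existing theory suggests that correction has no cost in rate. Lu et al. (2020, Theorem 4) bound the estimation error by $O_p(n^{-1/2})$ for norm-bounded models. Kiryo et al. (2017) attribute the constant-factor gap between their corrected and unbiased bounds to proof technique. A recent survey again concludes that the rate of the bound is unchanged (Wang et al., 2026). However, this type of analysis assumes that the true partial risks are bounded away from zero over a bounded model. For a fixed model of this kind, the correction eventually has no effect.

We determine what happens to linear classifiers when it does have an effect. To our knowledge, these are the first lower bounds showing that corrected minimizers converge more slowly than unbiased ones. All results concern global minimizers and separable classes. The first two items use the logistic loss and the smoothness condition in Assumption 1.

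- **A square-root law.** With a weight bound $B\gg n^{1/4}$, every correction slows the error from $O_p(n^{-1/2})$ to order $n^{-1/4}$ with probability bounded away from zero. For the leaky ReLU and the absolute value, and for all corrections in PU learning, there is an asymptotic dichotomy. Correction either changes nothing or incurs this error, and the latter has probability at least $1/2$.
- **Its cause.** The law is deterministic, so it also applies to inaccurate class priors. The loss comes from correcting the two terms separately: a least-norm minimizer of the corrected sum avoids it.
- **Its reach.** With Cauchy features, correction turns a root-$n$ consistent method into an inconsistent one. Under Assumption 1 with the zero-one loss, leaky corrections slow $O_p(1/n)$ to at least order $n^{-1/2}$ with probability bounded away from zero.

**Organization.** Sec. 2 gives the setting and related work. Sec. 3 states the square-root law, Sec. 4 gives further examples, and Sec. 5 concludes. All proofs are in Appendix A.

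## 2 Preliminaries

We write $\mu[\psi]=\int\psi\,d\mu$. For an affine function $g(x)=w\cdot x+w_0$ on $\mathbb R^k$, let $|g|$ be the Euclidean norm of $(w_0,w)$.

### 2.1 The classification problem

Let $P=\pi_{\rm p}P_{\rm p}+\pi_{\rm n}P_{\rm n}$ be the test marginal, and put $\mu_+=\pi_{\rm p}P_{\rm p}$ and $\mu_-=\pi_{\rm n}P_{\rm n}$.

**Assumption 1.** $P$ has a Lipschitz density $p$ on $\mathbb R^k$ that vanishes outside the unit ball. The label is the sign of $m(x)=u^*\cdot x-t^*$, where $\|u^*\|=1$, and $p$ is positive somewhere on $\{m=0\}$.

Under this assumption, $m(X)$ has a bounded continuous density whose value $\rho$ at zero is positive. The model and the classification error are
$$\mathcal G_B=\{w\cdot x+w_0:\|w\|\le B,\ w_0\in\mathbb R\},\qquad \operatorname{err}(g)=P(\mathbf 1\{g>0\}\ne\mathbf 1\{m>0\}),$$
where $B<\infty$. Except in Proposition 7, the loss is $\ell(z)=\ln(1+e^{-z})$, as in the main experiments of Lu et al. (2020). The partial risks are $R_\pm(g)=\mu_\pm[\ell(\pm g)]$, and $R=R_++R_-$.

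### 2.2 Unbiased and corrected learning from two unlabeled sets

Fix $0<\theta'<\theta\le1$. Let $\widehat P$ and $\widehat P'$ be the empirical measures of independent samples of sizes $n$ and $n'$ from $\theta P_{\rm p}+(1-\theta)P_{\rm n}$ and $\theta'P_{\rm p}+(1-\theta')P_{\rm n}$. The case $\theta=1$ is PU learning. With
$$(a,b,c,d)=\frac{\big((1-\theta')\pi_{\rm p},\ \theta'\pi_{\rm n},\ (1-\theta)\pi_{\rm p},\ \theta\pi_{\rm n}\big)}{\theta-\theta'},$$
the signed measures
$$\widehat\mu_+=a\widehat P-c\widehat P',\qquad \widehat\mu_-=d\widehat P'-b\widehat P\tag{1}$$
have means $\mu_+$ and $\mu_-$. Define
$$L_\pm(g)=\widehat\mu_\pm[\ell(\pm g)],\qquad \widehat R_{\rm uu}=L_++L_-,\qquad \widehat R_{\rm cc}=f_1(L_+)+f_2(L_-).$$

Here $f_1,f_2$ are fixed *consistent correction functions*: they are Lipschitz, non-negative, and equal to the identity on $[0,\infty)$. In particular, $\widehat R_{\rm cc}\ge\widehat R_{\rm uu}$. We call the correction *leaky* if $f_1(z),f_2(z)\ge\lambda|z|$ for some $\lambda>0$. This covers the absolute value and every generalized leaky ReLU of Lu et al. (2020) except the ReLU itself.

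An *unbiased minimizer* or *corrected minimizer* is a global minimizer of the corresponding objective over $\mathcal G_B$. Both exist whenever $\widehat\mu_\pm[1]>0$, since the objectives then diverge as $|w_0|\to\infty$.

Several earlier ideas are close to ours.

- Li et al. (2024) showed, for label proportions, that an unbiased method can learn faster than it can estimate its own risk. Correction acts on the value of the estimate, which is why it can lose this advantage. Residual-based stopping in inverse problems has a similar limitation (Blanchard et al., 2018).
- In supervised agnostic learning, logistic regression has error about $\sqrt{\mathrm{OPT}}$ for well-behaved distributions, and about $\mathrm{OPT}$ under an additional Lipschitz condition (Frei et al., 2021; Ji et al., 2022). Our upper bounds follow their approach of a risk comparison followed by a gradient argument. Our lower bound holds despite a Lipschitz density.
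- Splitting $\ell$ into a bounded and a homogeneous part also appears in Kuchelmeister and van de Geer (2023).

## 3 The Cost of Risk Correction

We first describe the mechanism informally and then state the results.

### 3.1 Is a corrected risk estimator harmless?

Define
$$Z_+=\widehat\mu_+[\max(-m,0)],\qquad Z_-=\widehat\mu_-[\max(m,0)].$$
Both estimate zero, with errors of order $n^{-1/2}$. For $g=r(m-t)$ with large $r$ and small $t$,
$$L_\pm(g)\approx\frac\rho r\int_0^\infty\ell(y\mp rt)\,dy+rZ_\pm .$$
The noise terms do not involve $t$, and the sum of the two integrals is smallest at $t=0$. So the leading noise does not move the boundary of an unbiased minimizer.

The corrected objective gives no reward for $L_+<0$. A negative $Z_+$ therefore becomes an allowance for misclassifying positive points, which can be spent to reduce $L_-$. A shift by $t$ costs about $\rho rt^2/2$, so spending the allowance $r|Z_+|$ moves the boundary by about $\sqrt{|Z_+|}$.

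### 3.2 A deterministic formulation

In Theorems 1, 2 and 4, $\widehat\mu_\pm$ may be any finite signed measures on the unit ball. Put $\nu_\pm=\widehat\mu_\pm-\mu_\pm$ and
$$D=\max_\pm\ \sup_{H}\Big\|\int_H(1,x)\,d\nu_\pm(x)\Big\|,$$
where $H$ ranges over open and closed halfspaces. This quantity measures both sampling error and error in the priors.

### 3.3 Theoretical analysis

**Theorem 1 (Upper bounds).** *Under Assumption 1, there are $C,c_0>0$, depending only on $P,m,f_1,f_2$, such that the following hold whenever $\eta:=D+B^{-2}\le c_0$.*

1. *Every unbiased minimizer has error at most $C\eta$.*
2. *Every corrected minimizer has error at most $C\sqrt\eta$.*
3. *If also $B^2D\le c_0$, the two sets of minimizers coincide.*

A small weight bound thus avoids any loss, by making the correction inactive. Our main theorem treats large weight bounds. For $z=(z_+,z_-)$, let
$$\Gamma(z)=\min(3z_++z_-,\ z_++3z_-).$$

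**Theorem 2 (Square-root law).** *Under Assumption 1, consider a sequence of measures $\widehat\mu_\pm$, bounds $B$ and numbers $\eta>0$ along which*
$$\eta\to0,\qquad D=O(\eta),\qquad B^2\eta\to\infty,\qquad (Z_+,Z_-)/\eta\to z .$$
*If $\Gamma(z)>0$, the two sets of minimizers eventually coincide. In each of the following cases, all unbiased minimizers have error $O(\eta)$ and all corrected minimizers have error $\Theta(\sqrt\eta)$:*

- *(a) $\Gamma(z)<0$ and $z_+z_-<0$;*
- *(b) $z_+$ and $z_-$ are negative and distinct, and the correction is leaky;*
- *(c) $z_-<0=z_+$ and $\widehat\mu_+$ is a non-negative measure.*

Cases (a) and (c) allow any correction functions, and no tie-breaking rule can help in any of the three cases. The restriction in (b) is needed: for the ReLU, a large multiple of $m$ is then a corrected minimizer.

**Corollary 3 (Sampling error).** *Under Assumption 1, use the estimators (1), with $n'/n$ tending to a positive constant and $B/n^{1/4}\to\infty$. Uniformly over minimizers, the unbiased error is $O_p(n^{-1/2})$ and the corrected error is $O_p(n^{-1/4})$. Let $e_n$ be the infimum of the errors of the corrected minimizers. For every correction, there is $s>0$ with*
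$$\liminf_n\Pr(e_n\ge s\,n^{-1/4})>0 .$$
*Suppose in addition that the correction is leaky or that $\theta=1$. Let $A_n$ be the event that the two sets of minimizers differ. Then*
$$\lim_n\Pr(A_n)\ge\tfrac12,\qquad \lim_{s\downarrow0}\limsup_n\Pr\big(A_n\cap\{e_n<s\,n^{-1/4}\}\big)=0 .$$

At a sufficiently high fixed confidence level, error $\alpha$ therefore requires order $\alpha^{-4}$ samples with correction, while order $\alpha^{-2}$ suffices without it. This does not contradict Lu et al. (2020), who bound the excess surrogate risk within a bounded model. It shows that their root-$n$ rate cannot be extended to the classification error under a loose norm constraint, for any member of their family.

Non-negativity itself need not be given up. Correcting the total risk is an existing variant (e.g., Huang et al., 2025), and with a least-norm rule it keeps the unbiased rate.

**Theorem 4 (Correcting the sum).** *Under Assumption 1, let $f$ be a consistent correction function. Among the minimizers of $f(\widehat R_{\rm uu})$ over $\mathcal G_B$, let $\widehat g$ have the least $\|w\|$. If $D+B^{-2}$ is sufficiently small, then $\operatorname{err}(\widehat g)\le C(D+B^{-2})$.*

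## 4 Further Examples

**Inaccurate class priors.** Theorem 2 also applies when there is no sampling error.

**Corollary 5.** *Under Assumption 1, replace the empirical measures by their means, and let $\eta\downarrow0$ with $B^2\eta\to\infty$. In each case below, all unbiased minimizers have error $O(\eta)$ and all corrected minimizers have error $\Theta(\sqrt\eta)$.*

1. *PU learning with any correction and an overestimated prior: $\widehat\mu_+=(\pi_{\rm p}+\eta)P_{\rm p}$ and $\widehat\mu_-=P-\widehat\mu_+$.*
2. *UU learning with $\theta<1$ and any correction, where $a,b,c,d$ are computed from $(\theta,\theta')+\eta(v,v')$ and $(v,v')$ lies in a certain non-empty open cone. For a leaky correction, the conclusion holds for at least one of $\pm(v,v')$, for almost every $(v,v')$.*

**Heavy tails.** Heavy tails enlarge $Z_\pm$, but they do not enlarge the noise in the derivative with respect to the intercept. This can widen the gap to a failure of consistency.

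**Theorem 6 (Inconsistency).** *Let $P$ be the standard Cauchy law on $\mathbb R$ and let the label be the sign of $m(x)=x$. Take $1/2<\theta<1$, $\theta'=1-\theta$, $n'=n$ and $B\to\infty$. Then the unbiased minimizers have error $O_p(n^{-1/2})$. For every correction, there is $s>0$ such that*
$$\liminf_n\Pr(\text{every corrected minimizer has error at least }s)>0 .$$
*For a leaky correction, $s$ can be chosen so that this limit inferior exceeds $1/2$.*

Conditioning on $|x|\le n^2$ changes the law of the sample by $O(1/n)$ in total variation. After rescaling by $n^{-2}$, the same separation therefore holds for a sequence of distributions on $[-1,1]$, with $B/n^2\to\infty$.

**A bounded loss.** The squaring also occurs for the zero-one loss.

**Proposition 7.** *Under Assumption 1 and the sampling scheme of Corollary 3, use $L_+(g)=\widehat\mu_+(g\le0)$ and $L_-(g)=\widehat\mu_-(g>0)$, and minimize over all affine $g$. The unbiased minimizers have error $O_p(1/n)$. For a leaky correction,*
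$$\lim_{s\downarrow0}\liminf_n\Pr(\text{every corrected minimizer has error at least }s\,n^{-1/2})\ge\tfrac12 .$$

## 5 Conclusions

On smooth separable linear problems with a large weight bound, correcting the two logistic partial risks can replace an error of order $\eta$ by one of order $\sqrt\eta$. No choice of consistent correction functions prevents this, whereas correcting their sum with a least-norm rule does. The results are asymptotic and concern global minimizers in fixed dimension. They make no claim about stochastic gradient iterates, or about deep networks, where the benefit of correction may outweigh this cost.

## A Proofs

Let $\sigma(z)=1/(1+e^{-z})$. Constants hidden in $\lesssim$ depend only on $P,m,f_1,f_2$ and, in probabilistic statements, on the sampling scheme. Assumption 1 is in force except in Lemma 11 and Sec. A.7.

We use one maximal inequality (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). Let $\mathcal F$ be a suitably measurable VC-subgraph class with envelope $F$, and let $\widehat Q$ be the empirical measure of $n$ draws from $Q$. Then
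$$\mathbb E\sup_{\psi\in\mathcal F}|(\widehat Q-Q)[\psi]|\le C\sqrt{Q[F^2]/n},\tag{2}$$
where $C$ depends only on the VC index. We apply it only to halfspace indicators multiplied or shifted by a fixed function.

### A.1 Auxiliary lemmas

**Lemma 8 (Perturbation).** *For affine $g,\psi$ and $r\ge0$,*
$$|\nu_\pm[\sigma(g)\psi]|\le D|\psi|,\qquad |Z_\pm|\le2D,\tag{3}$$
$$|L_\pm(g)-R_\pm(g)|\le D(1+|g|),\tag{4}$$
$$|L_\pm(g)-R_\pm(g)-rZ_\pm|\le D(2+|g-rm|).\tag{5}$$

*Proof.* The identity $\sigma(g)=\int_0^1\mathbf 1\{\sigma(g)>t\}\,dt$ writes $\sigma(g)$ on the unit ball as an average of halfspace indicators. Also, $Z_\pm=\nu_\pm[\max(\mp m,0)]$ and $|m|\le2$. These facts give (3).

By (3), the map $g\mapsto\nu_\pm[\ell(\pm g)]$ is $D$-Lipschitz. Its absolute value at $g=0$ is at most $D$, which gives (4).

Since $\ell(z)=\max(-z,0)+\ell(|z|)$, its value at $g=rm$ is $rZ_\pm+\int\ell(r|m(x)|)\,d\nu_\pm$. The last integrand lies in $[0,1]$, and its superlevel sets are differences of nested halfspaces. The integral is thus at most $2D$ in absolute value, which gives (5). ∎

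Write a non-constant $g$ as $g=rh$, where $r=\|w\|$ and $h$ has unit weight vector $u$. Put $\delta=|h-m|$ and $e=\operatorname{err}(g)$, and let $E$ be the set on which $g$ errs.

**Lemma 9 (Geometry).** *We have*
$$\min(1,\delta)\lesssim e,\qquad \int_E|h(x)|\,dP\gtrsim e^2,\tag{6}$$
$$R(g)\gtrsim e+re^2+\frac1{1+r},\qquad |g|\lesssim r+R(g),\tag{7}$$
$$|R_\pm(rh)-R_\pm(rm)|\lesssim\delta+r\delta^2.\tag{8}$$
*The bounds (7) also hold for constant $g$, with $r=0$. For fixed $\beta>0$ and $\tau\in\mathbb R$,*
$$\lim_{\varepsilon\downarrow0}\varepsilon^{-1}R_\pm\big(\beta(m/\varepsilon-\tau)\big)=\rho\int_0^\infty\ell(\beta(y\mp\tau))\,dy.\tag{9}$$

*Proof.* Choose a ball $K$, centered at a point $x_0$ with $m(x_0)=0$, on which $p$ is bounded below. Comparing the volumes of $K\cap\{h>0\}$ and $K\cap\{m>0\}$ gives $e\gtrsim\min(1,|h(x_0)|)$. Comparing both sets with $K\cap\{u\cdot(x-x_0)>0\}$ gives $\|u-u^*\|\lesssim e+|h(x_0)|$. Since $\delta\lesssim\|u-u^*\|+|h(x_0)|$, the first part of (6) follows.

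The density of $h(X)$ is bounded uniformly in $h$. Hence $|h(x)|\gtrsim e$ on at least half of the mass of $E$, which proves the second part.

On $E$, the loss is at least $\max(\ln2,r|h(x)|)$, so $R(g)\gtrsim e+re^2$. If $\delta$ exceeds a small constant, then $R(g)\gtrsim1$ by (6). Otherwise $\{h=0\}$ passes near $x_0$, and
$$R(g)\ge\ell(1)\,P(|h(X)|\le1/r)\gtrsim1/(1+r).$$
Constant classifiers have $R(g)\gtrsim1$. Finally, $R(g)\ge\min(\pi_{\rm p},\pi_{\rm n})(|w_0|-r)$. This proves (7).

On the unit ball, $|h(x)-m(x)|\le2\delta$. By the mean value theorem, the left side of (8) is at most
$$2r\delta\int\sigma\big(-r(|m(x)|-2\delta)\big)\,dP\lesssim r\delta(\delta+1/r).$$
For (9), substitute $m=\pm\varepsilon y$ and use dominated convergence. ∎

**Lemma 10 (Localization).** *Fix $M>0$. If $\eta>0$ is sufficiently small, $D\le\eta$ and $\widehat R_{\rm uu}(g)\le M\sqrt\eta$, then $e\lesssim\sqrt\eta$ and $r\gtrsim\eta^{-1/2}$. The constants may depend on $M$.*

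*Proof.* By (4) and (7), $R(g)\le M\sqrt\eta+C\eta(1+r+R(g))$. Absorbing the last term and using (7) again gives
$$e+re^2+(1+r)^{-1}\lesssim\sqrt\eta+\eta r .$$
If $r\le\eta^{-1/2}$, the right side is at most $2\sqrt\eta$, and both claims follow. Otherwise it is at most $2\eta r$, so $e^2\lesssim\eta$. ∎

### A.2 Proof of Theorem 1

The classifier $g_0=m/\sqrt\eta$ lies in $\mathcal G_B$. By (4) and (9), $|L_\pm(g_0)|\lesssim\sqrt\eta$, so $\widehat R_{\rm cc}(g_0)\lesssim\sqrt\eta$. Since $\widehat R_{\rm uu}\le\widehat R_{\rm cc}$, minimizers of either kind satisfy the hypothesis of Lemma 10. This proves part 2.

Let $g=rh$ be an unbiased minimizer. Lemma 10 and (6) give $r\gtrsim\eta^{-1/2}$ and $\delta\lesssim e\lesssim\sqrt\eta$. Set
$$\psi=h-m/(u\cdot u^*).$$
Then $u\cdot u^*\ge1/2$, $|\psi|\lesssim e$, and the weight vector of $\psi$ is orthogonal to $u$. Rotating $w$ and changing $w_0$ preserve $\mathcal G_B$, so the derivative of $\widehat R_{\rm uu}$ at $g$ in direction $\psi$ vanishes. By (3),
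$$\big|P[(\sigma(rh)-\mathbf 1\{m>0\})\psi]\big|\le2D|\psi|.$$

The function $y\mapsto\sigma(ry)-\mathbf 1\{y>0\}$ is odd away from zero. The slice integral $y\mapsto\int_{\{h=y\}}\psi p$ is Lipschitz with constant $\lesssim|\psi|$. Therefore
$$\big|P[(\sigma(rh)-\mathbf 1\{h>0\})\psi]\big|\lesssim|\psi|\int|y|\,\sigma(-r|y|)\,dy\lesssim|\psi|/r^2 .$$
On $E$, the functions $h$ and $m$ have opposite signs, so
$$P[(\mathbf 1\{h>0\}-\mathbf 1\{m>0\})\psi]\ge\int_E|h(x)|\,dP\gtrsim e^2 .$$
The last three displays give $e^2\lesssim(D+r^{-2})e\lesssim\eta e$, which proves part 1.

For part 3, we use a consequence of $\widehat R_{\rm cc}\ge\widehat R_{\rm uu}$:

> (∗) If $L_+,L_-\ge0$ at every unbiased minimizer, then the two sets of minimizers coincide.

If $B^2D\le c_0\le1$, part 1 and (6) give $\delta\lesssim B^{-2}$. Also $R_\pm(rm)\ge R_\pm(Bm)\gtrsim1/B$ by (9). Then (3), (5) and (8) give
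$$L_\pm(g)\ge R_\pm(Bm)-C(B^{-2}+BD),$$
which is positive when $c_0$ is small. Apply (∗). ∎

### A.3 Proof of Theorem 2

We isolate the main argument because Theorem 6 also uses it. Let $q$ be a positive constant or the Cauchy density. For $\beta>0$, define
$$\Phi(\beta,\tau)=\int_0^\infty\ell(\beta(y-\tau))\,q(y)\,dy,\qquad\Phi_0(\beta)=\Phi(\beta,0).$$
The function $\Phi$ is continuously differentiable, $\partial_\tau\Phi>0$, and $\Phi\to\infty$ as $\tau\to\infty$. The function $\Phi_0$ is positive, convex and strictly decreasing, with limit $0$ at infinity. Put
$$U(\beta,\tau)=\Phi(\beta,\tau)+\beta z_+,\qquad V(\beta,\tau)=\Phi(\beta,-\tau)+\beta z_-,$$
$$S(\beta)=U(\beta,0)+V(\beta,0).$$
If $z_+<0$, then $U(\cdot,0)$ is strictly decreasing and has a unique zero $\beta_1$.

Consider a sequence of problems indexed by $j$, with scales $\varepsilon_j>0$. We use two properties.

- **(A)** For each $\beta>0$ and $\tau\in\mathbb R$, there are classifiers, eventually in the model, along which $(L_+,L_-)/\varepsilon_j\to(U(\beta,\tau),V(\beta,\tau))$.
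- **(B)** A sequence $g_j$ has this property if
$$L_\pm(g_j)/\varepsilon_j=\Phi_j^\pm(\beta_j)+\beta_jz_\pm+o(1+\beta_j)$$
for some $\beta_j>0$ and non-negative, non-increasing functions $\Phi_j^\pm$ that converge pointwise to $\Phi_0$.

In (B), monotonicity gives $\Phi^\pm_j(\beta_j)\to\Phi_0(\beta)$ if $\beta_j\to\beta\in(0,\infty]$. If $\beta_j\to0$, it gives $\liminf\Phi^\pm_j(\beta_j)\ge\Phi_0(0+)$.

**Lemma 11.** *Assume (A). No sequence of corrected minimizers has property (B) in either of the following cases, or in their mirror images with $+$ and $-$ exchanged:*

- *(a) $z_+<0<z_-$ and $S'(\beta_1)<0$;*
- *(b) $z_+<z_-<0$ and the correction is leaky.*

*Proof.* For $\beta\ge\beta_1$, let $\tau(\beta)\ge0$ solve $U(\beta,\tau)=0$. By the implicit function theorem, $\tau(\cdot)$ is continuously differentiable. It vanishes only at $\beta_1$. Put $W(\beta)=V(\beta,\tau(\beta))$.

Suppose that corrected minimizers $g_j$ have property (B). By (A) and the Lipschitz property of $f_1,f_2$,
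$$\limsup_j\widehat R_{\rm cc}(g_j)/\varepsilon_j\le W(\beta)\quad\text{whenever }\beta\ge\beta_1\text{ and }W(\beta)\ge0.\tag{10}$$

*Case (a).* Here $W>0$. Since $L_-\le\widehat R_{\rm cc}$ and $z_->0$, (B) and (10) show that $\beta_j$ is bounded. Using $\widehat R_{\rm cc}\ge\max(L_+,0)+L_-$ along convergent subsequences of $\beta_j$ gives
$$\liminf_j\widehat R_{\rm cc}(g_j)/\varepsilon_j\ge J:=\inf_{\beta>0}\big\{\max(U(\beta,0),0)+V(\beta,0)\big\}.$$
On $(0,\beta_1]$, the expression in braces equals $S$, which decreases there because it is convex and $S'(\beta_1)<0$. The expression diverges as $\beta\to\infty$. Hence $J=V(\beta_2,0)$ for some $\beta_2\ge\beta_1$.

If $\beta_2>\beta_1$, then $\tau(\beta_2)>0$, so $W(\beta_2)<J$.

If $\beta_2=\beta_1$, write $W(\beta)=(U+V)(\beta,\tau(\beta))$. Since $U+V$ is even in $\tau$, we get $W'(\beta_1)=S'(\beta_1)<0$. As $W(\beta_1)=J$, we have $W<J$ just to the right of $\beta_1$.

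Both alternatives contradict (10).

*Case (b).* We have $W(\beta_1)=\beta_1(z_--z_+)>0$ and $W(\beta)\le V(\beta,0)\to-\infty$. So $W$ has a zero, and (10) gives $\widehat R_{\rm cc}(g_j)=o(\varepsilon_j)$. Because the correction is leaky, $L_\pm(g_j)=o(\varepsilon_j)$. Property (B) for $L_+$ now forces $\beta_j\to\beta_1$. But then $L_-(g_j)/\varepsilon_j\to\beta_1(z_--z_+)>0$, a contradiction. ∎

We now prove the theorem. Take $q=\rho$ and $\varepsilon=\sqrt\eta$, so that $\Phi_0(\beta)=\kappa/\beta$ with $\kappa=\rho\int_0^\infty\ell$. Theorem 1 supplies both upper bounds.

*Property (A).* The classifier $\beta(m/\varepsilon-\tau)$ eventually lies in $\mathcal G_B$. Apply (9), and (5) with $r=\beta/\varepsilon$. The remainder in (5) is $O(\varepsilon^2)$.

*Property (B) holds for every sequence with error $o(\varepsilon)$.* Write such a classifier as $rh$ and put $\beta=\varepsilon r$. By (6), $\delta=o(\varepsilon)$. By (5) and (8),
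$$|L_\pm(rh)-R_\pm(rm)-rZ_\pm|\lesssim\delta+r\delta^2+D(2+r\delta)=\varepsilon\cdot o(1+\beta).$$
Take $\Phi_j^\pm(\beta)=R_\pm(\beta m/\varepsilon)/\varepsilon$ and use (9).

*The case $\Gamma(z)>0$.* Here $z_++z_->0$, and $S$ diverges at $0$ and at $\infty$. Any sequence of unbiased minimizers has error $O(\varepsilon^2)$, so it has property (B). Comparison with (A) at $\tau=0$ shows that $\beta_j$ tends to the unique minimizer $\beta_*=\sqrt{2\kappa/(z_++z_-)}$ of $S$. Consequently,
$$L_\pm/\varepsilon\to\kappa/\beta_*+\beta_*z_\pm=\beta_*(3z_\pm+z_\mp)/2>0,$$
and (∗) applies.

For the lower bounds, suppose that some subsequence of corrected minimizers $g_j$ has error $o(\varepsilon)$. It then has property (B).

*Cases (a) and (b).* By symmetry, assume $z_+<z_-$. Then $\beta_1^2=\kappa/|z_+|$, and
$$S'(\beta_1)=-2\kappa/\beta_1^2+z_++z_-=3z_++z_-=\Gamma(z)<0 .$$
Lemma 11 gives a contradiction.

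*Case (c).* As the intercept increases, $L_+$ stays positive and strictly decreases, while $L_-\to\infty$. If $L_-(g_j)<0$, raising the intercept until $L_-=0$ would strictly lower the corrected risk. Hence $L_-(g_j)\ge0$. Since $z_-<0$, (B) shows that $\beta_j$ is bounded, and therefore
$$\liminf_j\widehat R_{\rm cc}(g_j)/\varepsilon\ge\liminf_jL_+(g_j)/\varepsilon>0 .$$
On the other hand, for every large $\beta$ there is $\tau\le0$ with $V(\beta,\tau)=0$. By (A), $\limsup_j\widehat R_{\rm cc}(g_j)/\varepsilon\le\Phi(\beta,\tau)\le\kappa/\beta$. Letting $\beta\to\infty$ gives a contradiction. ∎

### A.4 Proof of Corollary 3

By (2), $\sqrt nD$ is tight, so Theorem 1 gives the upper bounds. By the central limit theorem, $\sqrt n(Z_+,Z_-)$ converges in law to a centered Gaussian vector $\zeta$.

If $\theta<1$, then $\zeta$ is non-degenerate. Indeed, $a,b>0$, and no non-trivial linear combination of $\max(m,0)$ and $\max(-m,0)$ is almost surely constant under the first training distribution. Case (a) of Theorem 2 thus has positive probability, and cases (a) and (b) cover $\{\Gamma<0\}$ up to a null set.

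If $\theta=1$, then $\widehat\mu_+=\pi_{\rm p}\widehat P$ is non-negative and $Z_+=0$, while $\zeta_-$ is non-degenerate. We then work on the line $z_+=0$, where case (c) covers $\{\Gamma<0\}$.

In both situations, $\Pr(\Gamma(\zeta)=0)=0$ and $\Pr(\Gamma(\zeta)<0)\ge\Pr(\zeta_++\zeta_-<0)=1/2$.

Fix $M$ and a compact set $K$ of values $z$ to which the lower bound of Theorem 2 applies. There is $s>0$ such that, for all large $n$,
$$\sqrt nD\le M\ \text{ and }\ \sqrt n(Z_+,Z_-)\in K\quad\Longrightarrow\quad e_n\ge s\,n^{-1/4}.$$
Otherwise, we could select a sequence of samples satisfying the left side with $n^{1/4}e_n\to0$. A subsequence on which $\sqrt n(Z_+,Z_-)$ converges would contradict Theorem 2. On the same event, $A_n$ occurs for large $n$, because the unbiased errors are $O(n^{-1/2})$.

The same selection argument with a compact $K\subset\{\Gamma>0\}$ shows that $A_n$ fails on the corresponding event for large $n$. Now let $M$ grow and exhaust each region by compact sets. The portmanteau theorem gives the stated bounds. In the leaky and PU cases, it also gives $\Pr(A_n)\to\Pr(\Gamma(\zeta)<0)$. ∎

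### A.5 Proof of Theorem 4

Let $M(r)=\min_{\mathcal G_r}\widehat R_{\rm uu}$. This function is continuous and non-increasing, and $M(0)>0$ for small $D$. If $M(B)\ge0$, then $\widehat g$ is an unbiased minimizer and Theorem 1 applies.

Otherwise $D>0$, and $M$ has a first zero $r_0\in(0,B)$. The minimum of $f(\widehat R_{\rm uu})$ is zero and is attained in $\mathcal G_{r_0}$, so $\widehat g\in\mathcal G_{r_0}$. On this class, $f(\widehat R_{\rm uu})=\widehat R_{\rm uu}\ge0$. Thus $\widehat g$ is an unbiased minimizer over $\mathcal G_{r_0}$, with value zero.

Lemma 10 with $\eta=D$ gives $r_0\gtrsim D^{-1/2}$. Theorem 1 with weight bound $r_0$ then gives $\operatorname{err}(\widehat g)\lesssim D$. ∎

### A.6 Proof of Corollary 5

In both parts, $D=O(\eta)$. In part 1, $Z_+=0$ and $Z_-=-\eta P_{\rm p}[m]$ with $P_{\rm p}[m]>0$, so case (c) of Theorem 2 applies.

In part 2, substitution in (1) gives
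$$z_+=\pi_{\rm p}P_{\rm n}[-m]\,\frac{(1-\theta')v-(1-\theta)v'}{\theta-\theta'},\qquad z_-=\pi_{\rm n}P_{\rm p}[m]\,\frac{\theta'v-\theta v'}{\theta-\theta'} .$$
The map $(v,v')\mapsto z$ is linear and invertible, since $\theta\ne\theta'$. The required cone is the preimage of the region in case (a). For almost every $z$, one of $\pm z$ has negative coordinate sum and falls under (a) or (b). ∎

### A.7 Proof of Theorem 6

Here $a=d$, $b=c$ and $a-c=1/2$. Let $D_0$ be the supremum of $|\nu_\pm(H)|$ over half-lines $H$. By (2), $D_0=O_p(n^{-1/2})$. Let $q$ be the Cauchy density.

*An expansion.* For $\beta>0$, the function $x\mapsto\ell(\beta(x-\tau))-\beta\max(-x,0)$ increases on $x<0$ and decreases on $x>0$. Its total variation is $\ell(\beta\tau)+\ell(-\beta\tau)\le2+\beta|\tau|$. Since $\nu_\pm[1]=0$, integration by parts and symmetry give
$$\big|L_\pm(\beta(x-\tau))-\Phi(\beta,\pm\tau)-\beta Z_\pm\big|\le D_0(2+\beta|\tau|).\tag{11}$$

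*The law of $Z_\pm$.* For a standard Cauchy variable $X$ and a real constant $C_1$,
$$\omega(t):=\mathbb Ee^{it|X|}-1=-|t|-\tfrac{2i}\pi t\ln|t|+iC_1t+o(t)\qquad(t\to0).$$
Indeed, the real part is $e^{-|t|}-1$, and the imaginary part is $\frac{2t}\pi\int_0^\infty\frac{\sin y}{t^2+y^2}\,dy$. The characteristic function of $(Z_+,Z_-)$ at $(\xi_+,\xi_-)$ is
$$\big[1+(1-\theta)\omega(a\xi_+/n)+\theta\omega(-c\xi_-/n)\big]^n\,\big[1+\theta\omega(-c\xi_+/n)+(1-\theta)\omega(a\xi_-/n)\big]^n .$$
Put $\gamma=a(1-\theta)=c\theta>0$. The terms in $\ln n$ cancel, and the limit is
$$\prod_\pm\exp\Big(-2\gamma|\xi_\pm|-\tfrac{2i\gamma}\pi\,\xi_\pm\ln(a/c)\Big).$$
Thus $(Z_+,Z_-)$ converges in law to a pair of independent Cauchy variables with negative location. Their sum is negative with probability greater than $1/2$.

*Corrected minimizers.* Consider a deterministic sequence of samples with $D_0\to0$ and $(Z_+,Z_-)\to z$. By (11), property (A) holds with $\varepsilon_j=1$.

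Classifiers with error tending to zero eventually have the form $\beta_j(x-\tau_j)$, with $\beta_j>0$ and $\tau_j\to0$. They have property (B), by (11) and the bound $|\Phi(\beta,\tau)-\Phi_0(\beta)|\le\beta|\tau|$.

If $z_++z_-<0$, then $S'<0$ everywhere. Lemma 11 therefore keeps the errors of all corrected minimizers away from zero when, in addition, $z_+z_-<0$. For a leaky correction, it does so for almost every $z$ with $z_++z_-<0$. The compactness argument of Sec. A.4, applied on the event $D_0\le n^{-1/4}$, proves both lower bounds.

*Unbiased minimizers.* Let $\bar P=\widehat\mu_++\widehat\mu_-=(\widehat P+\widehat P')/2$. Then $\widehat R_{\rm uu}(g)=\bar P[\ell(g)]+\widehat\mu_-[g]$ is convex in $g$. So is the profile $F(\beta)=\min_{w_0}\widehat R_{\rm uu}(\beta x+w_0)$, for $\beta\in\mathbb R$.

For fixed $\beta>0$, the function $\Phi(\beta,\tau)+\Phi(\beta,-\tau)$ is convex and even in $\tau$, and grows linearly in $|\tau|$. Hence (11) gives $F(\beta)=2\Phi_0(\beta)+\beta(Z_++Z_-)+o_p(1)$. By convexity of $\Phi_0$,
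$$F(2\beta)-F(\beta)\le\beta\big(2\Phi_0'(2\beta)+Z_++Z_-\big)+o_p(1).$$
As $\beta\downarrow0$, $\Phi_0'(\beta)=-\int_0^\infty y\,\sigma(-\beta y)q(y)\,dy\to-\infty$. Since $Z_++Z_-$ is tight, for each $\alpha>0$ there is $\beta_0>0$ such that $F(2\beta_0)<F(\beta_0)$ with probability at least $1-\alpha$ for large $n$. On this event, every unbiased minimizer has the form $g=\beta(x-\tau)$ with $\beta>\beta_0$.

Stationarity in the intercept gives $\bar P[\sigma(g)]=1/2$, so $|P[\sigma(g)]-1/2|\le2D_0$. For fixed $\beta$ and $\tau$,
$$P[\sigma(g)]=\Pr(X+\Lambda/\beta>\tau),$$
where $\Lambda$ is an independent standard logistic variable. The law of $X+\Lambda/\beta$ is symmetric, and its density on $[-1,1]$ is bounded below uniformly in $\beta\ge\beta_0$. For small $D_0$, it follows that $|\tau|\le C(\beta_0)D_0$. Since $\operatorname{err}(g)\le|\tau|$, the error is $O_p(n^{-1/2})$. ∎

### A.8 Proof of Proposition 7

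Let $e_+(g)=\mu_+(g\le0)$ and $e_-(g)=\mu_-(g>0)$, and write
$$L_\pm(g)=L_\pm(m)+e_\pm(g)+N_\pm(g).$$
Then $N_\pm(g)=\mp\nu_\pm[\mathbf 1\{g>0\}-\mathbf 1\{m>0\}]$. By (6), if $\operatorname{err}(g)\le s$ and $s$ is small, the two indicators can differ on the unit ball only where $|m(x)|\lesssim s$. Applying (2) with this slab as envelope, or with envelope $1$ for larger $s$, gives
$$\mathbb E\sup_{\operatorname{err}(g)\le s}|N_\pm(g)|\lesssim\sqrt{s/n}.\tag{12}$$

An unbiased minimizer satisfies $\operatorname{err}(g)\le|N_+(g)|+|N_-(g)|$, by comparison with $m$. Apply Markov's inequality and (12) on the shells $2^iM/n<\operatorname{err}(g)\le2^{i+1}M/n$, for $i\ge0$. Summing shows that some unbiased minimizer has error above $M/n$ with probability $\lesssim M^{-1/2}$.

Now let $\xi=-L_-(m)$. Since $0<\theta'<1$, the variable $\sqrt n\,\xi$ has a non-degenerate centered normal limit. On the event $0<\xi<\pi_{\rm n}$, choose $t>0$ with $e_-(m+t)=\xi$. As $e_+(m+t)=0$, (12) gives
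$$\widehat R_{\rm cc}(m+t)=f_1(L_+(m))+o_p(n^{-1/2}).$$
Let $L_f\ge\lambda$ be a Lipschitz constant of $f_1$ and $f_2$. Uniformly over $g$ with $\operatorname{err}(g)\le\xi$, (12) also gives
$$\widehat R_{\rm cc}(g)\ge f_1(L_+(m))+\lambda\xi-L_f\operatorname{err}(g)-o_p(n^{-1/2}).$$
On this event, every corrected minimizer therefore has error at least $(\lambda/L_f)\xi-o_p(n^{-1/2})$. The normal limit of $\sqrt n\,\xi$ completes the proof. ∎
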